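\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathcal B}
\newcommand{\UB}{\mathcal{UB}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of Posterior Contraction for Sparse Neural Networks in Anisotropic and Composite Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lin, Park and Jeong obtained near-minimax posterior contraction rates for sparse Bayesian neural networks over anisotropic Besov spaces and their compositions. We give a short proof that treats their spike-and-slab and shrinkage priors, adaptive or not, in one argument. The only result quoted from approximation theory is Whitney's inequality on a cube. No spline theory, embedding theorem or general contraction theorem is needed. The proof also removes the requirement that the constants in the architecture be large, so a single prior adapts to all admissible smoothness levels. In one boundary case the composite theorem is false as originally stated. There we give a counterexample and prove the theorem with a corrected logarithmic factor.
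\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) is a network with a prior on its weights, and possibly on its architecture. Its accuracy is measured by the rate at which the posterior contracts around the true regression function. A prior is \emph{rate adaptive} if it attains the right rate without being given the smoothness of that function.

Anisotropic Besov spaces and their compositions are a demanding setting for such results. Their members may be discontinuous, may be much smoother in some directions than in others, and may depend on many variables through a few at a time. Lee, Lin, Park and Jeong \cite{LLPJ} showed that sparse BNNs contract over these classes at the rate $n^{-\alpha/(2\alpha+1)}(\log n)^{3/2}$, where $\alpha$ is an intrinsic smoothness. Their proof draws on the spline theory of anisotropic Besov spaces and on the testing theory of posterior contraction. The purpose of this paper is to prove the result without either.

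\subsection{Related works and our contribution}

\textbf{Frequentist works.}
Yarotsky \cite{Yar} approximated smooth functions by gluing local polynomials with hat functions and emulating the products with sawtooth networks. Lu et al.\ \cite{Lu} used sawtooth functions with many teeth. Schmidt-Hieber \cite{SH} derived estimation rates for composite H\"older classes. Suzuki \cite{Suz} and Suzuki and Nitanda \cite{SN} treated Besov classes through B-spline expansions, building on \cite{DP,Dung}. Siegel \cite{Sie} and, in the anisotropic case, Yang and Fan \cite{YF} start instead from discontinuous piecewise polynomials. Yang and Fan use Whitney's inequality, as we do. They obtain sharper width--depth rates for fully connected networks, for $p\ge1$ and with unrestricted weights. Nagler \cite{Nag} obtains optimal rates with bounded weights for H\"older classes, using bit extraction.

\textbf{Bayesian works.}
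Polson and Ro\v ckov\'a \cite{PR} analyzed spike-and-slab priors over H\"older classes, and Lee and Lee \cite{LL} added Besov classes and shrinkage priors. Kong and Kim \cite{KK} studied dense networks. These papers, like \cite{LLPJ}, follow the testing approach of Ghosal, Ghosh and van der Vaart \cite{GGV}. Tests can be avoided by tempering the likelihood \cite{CE,NWA}, but this changes the posterior. For the ordinary posterior they can be avoided by summing square roots of likelihood ratios, a device found in Barron and Cover \cite{BC} and in Walker, Lijoi and Pr\"unster \cite{WLP}.

\textbf{Our contribution.}
We give one proof of the main results of \cite{LLPJ}, namely Theorems 3.3, 3.8, 3.9 and 3.14, for all $0<p,q\le\infty$. The last of these needs a correction in a boundary case (Remark~\ref{rmk:critical}). Three observations account for the simplification.
\begin{enumerate}[leftmargin=1.8em,itemsep=0pt]
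\item No basis or norm equivalence is needed. If $F=\sum_z\phi_zP_z$ and $F'=\sum_{z'}\phi_{z'}P_{z'}$ glue local polynomials at consecutive scales, then $F-F'=\sum_{z,z'}\phi_z\phi_{z'}(P_z-P_{z'})$. The terms are local, continuous, and directly bounded by Whitney's inequality. This identity gives sparse approximation in $L^2$, sparse uniform approximation, and the modulus of continuity needed for compositions.
\item On a uniform ball of radius $1/n$, the log-likelihood is constant up to $O_P(1)$. Specifying a sparse network to this accuracy costs no more, in order, than specifying it to the accuracy of the contraction rate. Contraction then follows from Markov's inequality on a finite set.
\item After the weights are rounded, all four priors are essentially supported on sparse vectors in one grid. Letting the allowed sparsity grow with the factor $M_n$ in the definition of contraction makes it unnecessary to compare constants.
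\end{enumerate}
The individual devices are known. Besides those credited above, we use the level-by-level selection of large coefficients \cite{BM,Dung}, the exchange of large weights for additional neurons \cite{KK,LLPJ,Nag}, and a perturbation bound for network parameters \cite{SH,LL}. Each is proved below in the form needed. Table~\ref{tbl} shows what is replaced.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tbl}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Step & Lee et al.\ \cite{LLPJ} & This work\\
\midrule
Approximation & B-spline expansion, norm equivalence and adaptive selection, quoted from \cite{SN} & Identity \eqref{eq:atoms}\\
H\"older continuity & Embedding theorem, quoted from \cite{SN} & The same identity\\
Networks & B-spline networks, quoted from \cite{SN} & Products of hat functions\\
Contraction & Testing theorem of \cite{GGV}, with Hellinger and Kullback--Leibler comparisons & Markov's inequality\\
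Priors & Two covering lemmas \cite{Suz,LL}, a Chernoff bound, and a sieve for each prior & One rounding map\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Setup}

\textbf{Notation.}
The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters of the model, the function class and the prior. They never depend on $n$, $N$ or the resolution level $k$. Inequalities are asserted for large $n$ and $N$. We write $\UB$ for the measurable functions $[0,1]^d\to[-1,1]$, and $U(\mathcal F)$ for the unit ball of $\mathcal F$.

\textbf{Model.}
The data $\mathcal D_n$ are $n$ independent pairs $(X_i,Y_i)$ with
\[
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X\text{ on }[0,1]^d,\qquad \xi_i\sim \mathrm N(0,\sigma_0^2)\text{ independent of }X_i .
\]
Put $\rho(f,\sigma)=\|f-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|$. The posterior \emph{contracts at the rate} $\epsilon_n$ if $\Pi(\rho>M_n\epsilon_n\mid\mathcal D_n)\to0$ in probability for every sequence $M_n\to\infty$.

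\textbf{Neural network.}
Let $\zeta(t)=t\vee0$. A network of depth $L$ and width $D$ consists of $L+1$ affine maps $x\mapsto W^{(l)}x+b^{(l)}$, separated by $L$ layers of $D$ activations $\zeta$. Its parameter vector is $\theta\in\R^T$, where $T=T(L,D)$, and its scalar output is $f_\theta$. The corresponding regression function is $\clip\circ f_\theta$, where $\clip(t)=(t\wedge1)\vee(-1)$. The class $\Phi(L,D,S,B)$ consists of these regression functions for $\|\theta\|_0\le S$ and $\|\theta\|_\infty\le B$.

\subsection{Anisotropic Besov spaces}

Let $s\in(0,\infty)^d$, $0<p,q\le\infty$ and $r=\lfloor\max_js_j\rfloor+1$. Set $\Delta_h^rf(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ih)$ when $x$ and $x+rh$ lie in $[0,1]^d$, and $\Delta_h^rf(x)=0$ otherwise. The space $\B^s_{p,q}$ is defined by
\[
w_k=\sup_{|h_j|\le2^{-k/s_j},\ j\le d}\|\Delta_h^rf\|_{L^p},\qquad
\|f\|_{\B^s_{p,q}}=\|f\|_{L^p}+\|(2^kw_k)_{k\ge0}\|_{\ell^q}.
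\]
We use the indices
\[
\tilde s=\Big(\sum_js_j^{-1}\Big)^{-1},\qquad \underline s=\min_js_j,\qquad
\gamma(s)=\underline s\Big(1-\frac1{p\tilde s}\Big).
\]
If $\tilde s>1/p$, each member of $\B^s_{p,q}$ has a continuous version (Lemma~\ref{lem:besov}), and we always take that version.

\subsection{Composite Besov spaces}

A composite Besov function has the form $f_H\circ\dots\circ f_1$. Here $f_h:[0,1]^{d^{(h-1)}}\to[0,1]^{d^{(h)}}$ for $h<H$, the map $f_H$ is real valued, and $d^{(0)}=d$. Each coordinate of $f_h$ depends on $t^{(h)}$ of its arguments, and as a function of these it belongs to $U(\B^{s^{(h)}}_{p,q})$. With $\gamma_h=\gamma(s^{(h)})$, put
\[
\alpha_h=\tilde s^{(h)}\prod_{k>h}(\gamma_k\wedge1),\qquad
\beta_h=(1-1/q)_+\,\#\{k>h:\gamma_k=1\}.
\]
The intrinsic smoothness of \cite{LLPJ} is $\tilde s^*=\min_h\alpha_h$. Let $h^*$ be the smallest index at which the minimum is attained.

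\section{Main results}

\subsection{Posterior contraction in anisotropic Besov spaces}

We keep the labels that the assumptions carry in \cite{LLPJ}.
\begin{description}[itemsep=0pt]
\item[(A1)] $f_0\in U(\B^s_{p,q})\cap\UB$ with $\tilde s>(1/p-1/2)_+$. In this case put $\alpha=\tilde s$ and $\beta=0$.
\item[(A2)] $P_X$ has a bounded Lebesgue density.
\item[(A3)] $0<\underline\sigma<\sigma_0<\overline\sigma$. Under the prior, $\sigma$ is independent of the network and has a density on $[\underline\sigma,\overline\sigma]$ that is bounded away from zero near $\sigma_0$.
\end{description}
Let $N_n=\lceil n^{1/(2\alpha+1)}\rceil$. Each prior uses a deterministic depth $L\asymp\log n$ and a density $\pi_n$ on $\R$ such that
\begin{equation}\label{eq:slab}
\int_{|u|>n}\pi_n(u)\,du\le e^{-cn},\qquad \inf_{|u|\le1}\pi_n(u)\ge e^{-C\log^2n}.
\end{equation}
These bounds follow from (B1)--(B2) or (C1)--(C2) of \cite{LLPJ}, where the weight bounds exceed $1$.

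\textbf{Spike-and-slab prior.}
Fix $D\asymp N_n$ and $S\asymp N_n\log n$. Choose $S$ of the $T$ coordinates uniformly at random, draw them independently from $\pi_n$, and set the others to zero.

\textbf{Shrinkage prior.}
Fix $D\asymp N_n$ and draw all $T$ coordinates independently from $\pi_n$. Assume in addition that
\begin{equation}\label{eq:spike}
\int_{|u|>a_n}\pi_n(u)\,du\le e^{-c\log^2n},\qquad a_n=n^{-2L}.
\end{equation}
This is (C3) of \cite{LLPJ}, except that $c$ need not be large.

\textbf{Rate adaptation.}
The adaptive versions of these two priors first draw $D$, and in the spike-and-slab case an independent $S$, from
\[
\pi_D(D)\propto e^{-\lambda_DD\log^3D},\qquad \pi_S(S)\propto e^{-\lambda_SS\log^2S},\qquad \lambda_D,\lambda_S>0.
\]
If $S>T$, all coordinates are chosen.

\begin{theorem}[Anisotropic Besov]\label{thm:aniso}
Under (A1)--(A3), for each of the four priors, the posterior contracts at the rate $\epsilon_n=n^{-\tilde s/(2\tilde s+1)}(\log n)^{3/2}$.
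\end{theorem}

\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The constants in $L\asymp\log n$, $D\asymp N_n$ and $S\asymp N_n\log n$ are arbitrary. In \cite[Theorem 3.9]{LLPJ}, the depth must exceed a threshold that depends on the Besov parameters. Here the adaptive prior with $L=\lceil\log n\rceil$ and a standard Gaussian slab serves for all of them.

\subsection{Posterior contraction in composite Besov spaces}

We now replace (A1) by one of the following assumptions, and define $N_n$ with the new value of $\alpha$.
\begin{description}[itemsep=0pt]
\item[(A4)] $f_0\in\UB$ is a composite Besov function with $\tilde s^{(1)}>(1/p-1/2)_+$ and $\tilde s^{(h)}>1/p$ for $h\ge2$. Put $\alpha=\tilde s^*$ and $\beta=\beta_{h^*}$.
\item[(A5)] $f_0(x)=f_2(Ax+b)$, where the affine map sends $[0,1]^d$ into $[0,1]^{d^{(1)}}$ and $f_2\in U(\B^{s^{(2)}}_{p,q})\cap\UB$ with $\tilde s^{(2)}>(1/p-1/2)_+$. If $\tilde s^{(2)}\le1/p$, then $A$ has full row rank. Put $\alpha=\tilde s^{(2)}$ and $\beta=0$.
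\end{description}

\begin{theorem}[Composite anisotropic Besov]\label{thm:comp}
Under (A2), (A3), and either (A4) or (A5), for each of the four priors, the posterior contracts at the rate
\begin{equation}\label{eq:rate}
\epsilon_n=n^{-\alpha/(2\alpha+1)}(\log n)^{(3/2)\vee\beta}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{remark}[The boundary case]\label{rmk:critical}
The rate \eqref{eq:rate} is exactly that of \cite[Theorem 3.14]{LLPJ} unless $\beta>3/2$. This exception requires $q>1$ and at least two outer layers with $\gamma_h$ exactly equal to $1$. The proof in \cite{LLPJ} treats such layers as Lipschitz, which they need not be. Yang and Fan \cite{YF} note this failure of Lipschitz continuity and accept an arbitrarily small loss in the polynomial exponent. Our loss is logarithmic, and some loss is unavoidable: Appendix~\ref{pf:counter} gives a class satisfying (A4) on which no prior attains the power $3/2$.
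\end{remark}

\begin{remark}[Reading of the hypotheses]
We have made explicit three conventions on which the proofs in \cite{LLPJ} also rely.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt]
\item The positive density in (A3) is bounded below near $\sigma_0$, as it is when continuous.
\item The threshold $a_n$ refers to the depth of the network that carries the prior. For the adaptive prior this is the depth called $\tilde L_n$ in \cite{LLPJ}, as the covering bound in Lemma B.12 there requires. We make no claim for a threshold computed from a smaller depth.
\item Outer functions are continuous versions, or else $A$ has full row rank. Without this, $f_0$ could be the restriction of a Besov function to a null set, and so an arbitrary bounded measurable function.
\end{enumerate}
\end{remark}

\section{Discussion}

\textbf{Scope of the argument.}
Besov smoothness enters only through Lemma~\ref{lem:besov}, and the Gaussian likelihood only through Lemma~\ref{lem:post}. The four priors differ only in a few probability bounds in Appendix~\ref{pf:main}.

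\textbf{Future work.}
We have not determined the best power of the logarithm when $\beta>3/2$. As in \cite{LLPJ}, conditions \eqref{eq:slab} and \eqref{eq:spike} exclude the horseshoe prior.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplement on posterior contraction}

The conditions below are those of \cite{GGV}, taken at the finer resolution $1/n$. At this resolution the conclusion has a direct proof.

\begin{lemma}\label{lem:post}
Assume (A3), and let $f_0$ and all prior draws of $f$ lie in $\UB$. Let $v_n=n\epsilon_n^2\ge\log n$ and $M_n\to\infty$. Suppose that there are $f_n^*\in\UB$ and finite sets $\mathcal G_n\subset\UB$ such that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\|f_n^*-f_0\|_{L^2(P_X)}\lesssim\epsilon_n$ and $\Pi(\|f-f_n^*\|_\infty\le1/n)\ge e^{-Cv_n}$;
\item $|\mathcal G_n|\le e^{CM_nv_n}$ and $\Pi(\min_{g\in\mathcal G_n}\|f-g\|_\infty>1/n)\le e^{-cM_nv_n}$.
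\end{enumerate}
Then $\Pi(\rho>M_n\epsilon_n\mid\mathcal D_n)\to0$ in probability.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:post}.
\end{proof}

\section{Properties of ReLU networks for Besov spaces}

We quote the following classical inequality; see \cite[Theorem A.1]{HN}, and also \cite{Bru,DP}. It concerns a single polynomial on a single cube.

\begin{lemma}[Whitney's inequality]\label{lem:whitney}
Let $0<p\le\infty$, $r\in\mathbb N$ and $f\in L^p([0,1]^d)$. There is a polynomial $P$ of total degree less than $r$ with
\[
\|f-P\|_{L^p}\le C(d,r,p)\Big(\int_{[-1,1]^d}\|\Delta_h^rf\|_{L^p}^p\,dh\Big)^{1/p},
\]
where the last factor is read as a supremum over $h$ if $p=\infty$.
\end{lemma}

Let $\Lambda(t)=(1-|t|)_+$ be the hat function. A \emph{hat sum of size $N$} is a function
\[
x\mapsto\sum_{i\le CN}c_i\prod_{j=1}^m\Lambda(\lambda_{ij}(x)),
\]
where $m\le C$, the $\lambda_{ij}$ are affine, and the $c_i$ and the coefficients of the $\lambda_{ij}$ are at most $N^C$ in absolute value. Precomposition with a fixed affine map preserves this form.

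\begin{lemma}[Besov functions]\label{lem:besov}
Let $f\in U(\B^s_{p,q})$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $u\in\{2,\infty\}$ and $\tilde s>(1/p-1/u)_+$, there is a hat sum $F$ of size $N$ with $\|f-F\|_{L^u}\lesssim N^{-\tilde s}$.
\item If $\tilde s>1/p$, then $f$ has a continuous version, and $|f(x)-f(y)|\lesssim\omega_s(t)$ for $\|x-y\|_\infty\le t\le1$, where
\[
\omega_s(t)=\begin{cases}t^{\gamma(s)\wedge1},&\gamma(s)\ne1,\\ t\,\{\log(e/t)\}^{(1-1/q)_+},&\gamma(s)=1.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:besov}.
\end{proof}

Call a network \emph{regular} if each layer has $O(N)$ neurons and $O(N)$ nonzero parameters, and the parameters have size $N^{O(1)}$ in a bounded number of layers and $O(1)$ in the others.

\begin{lemma}[Hat sums]\label{lem:net}
Fix $a,\kappa>0$. Every hat sum of size $N$ is uniformly within $N^{-a}$ of a regular network of depth at most $\kappa\log N$.
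\end{lemma}

\begin{proof}
See Appendix~\ref{pf:net}.
\end{proof}

\begin{lemma}[Approximation of the truth]\label{lem:approx}
Assume (A2) and one of (A1), (A4) and (A5). For every $\kappa>0$ there is an integer $C$ such that, for large $N$ and $\kappa\log N\le L\le N$, some $f^*\in\Phi(L,CN,CN\log N,1)$ satisfies
\[
\|f^*-f_0\|_{L^2(P_X)}\le CN^{-\alpha}(\log N)^\beta .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:approx}.
\end{proof}

\section{Proofs of the technical results}

\subsection{Proof of Lemma~\ref{lem:post}}\label{pf:post}

Let $\ell(f,\sigma)$ be the log-likelihood ratio of $(f,\sigma)$ against $(f_0,\sigma_0)$. The derivatives of $-\log\sigma-(y-\mu)^2/(2\sigma^2)$ in $\mu\in[-1,1]$ and $\sigma\in[\underline\sigma,\overline\sigma]$ are $O(1+y^2)$. Hence changing $f$ uniformly by at most $1/n$, and $\sigma$ by at most $1/n$, changes $\ell$ by at most
\[
Z_n=\frac Cn\sum_{i=1}^n(1+Y_i^2)=O_P(1).
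\]

\emph{Denominator.} With $g=f_n^*-f_0$, we have $\ell(f_n^*,\sigma_0)=\sigma_0^{-2}\sum_i\{\xi_ig(X_i)-g(X_i)^2/2\}$. Thus $\E|\ell(f_n^*,\sigma_0)|\lesssim\sqrt{v_n}+v_n$. Integrating over the $1/n$-neighborhood of $(f_n^*,\sigma_0)$ and using (a) and (A3) gives
\[
\int e^\ell\,d\Pi\ \ge\ \frac cn\,e^{-Cv_n}\,e^{\ell(f_n^*,\sigma_0)-Z_n}=e^{-O_P(v_n)}.
\]

\emph{Numerator.} For fixed $f\in\UB$ and $\sigma\in[\underline\sigma,\overline\sigma]$, a Gaussian integral gives
\[
\E e^{\ell(f,\sigma)/2}
=\bigg[\Big(1-\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2}\Big)^{1/2}
\int\exp\Big(-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big)dP_X\bigg]^n
\le e^{-cn\rho(f,\sigma)^2}.
\]
The inequality uses $e^{-t}\le1-ct$ for $0\le t\le C$, and $1-t\le e^{-t}$. Pair $\mathcal G_n$ with a $1/n$-grid of $[\underline\sigma,\overline\sigma]$, and let $\mathcal H_n$ be the set of pairs with $\rho\ge M_n\epsilon_n/2$. Let $\mathcal F_n$ be the closed uniform $1/n$-neighborhood of $\mathcal G_n$. Since $1/n=o(\epsilon_n)$, every $(f,\sigma)$ with $f\in\mathcal F_n$ and $\rho>M_n\epsilon_n$ is within $1/n$ of a member of $\mathcal H_n$. Therefore
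\[
\int_{\rho>M_n\epsilon_n}e^\ell\,d\Pi\ \le\ \int_{f\notin\mathcal F_n}e^\ell\,d\Pi+e^{Z_n}\Big(\sum_{\mathcal H_n}e^{\ell/2}\Big)^2 .
\]
Since $\E e^\ell=1$, the integral on the right has expectation at most $e^{-cM_nv_n}$. The sum has expectation at most $Cn\exp(CM_nv_n-cM_n^2v_n)\le e^{-M_nv_n}$. By Markov's inequality, the right side is $O_P(e^{-cM_nv_n})$. The posterior probability is thus at most $\exp\{-cM_nv_n+O_P(v_n)\}$, which tends to zero in probability. \qed

\subsection{Proof of Lemma~\ref{lem:besov}}\label{pf:besov}

\emph{The expansion.} At level $k\ge0$, take the grid on $[0,1]^d$ with mesh $\delta_{kj}=2^{-1-\lceil k/s_j\rceil}$ in direction $j$. The grids are nested, and the number of nodes is of order $V_k=2^{k/\tilde s}$. The functions $\phi_z(x)=\prod_j\Lambda((x_j-z_j)/\delta_{kj})$, indexed by the nodes $z$ of level $k$, sum to one on the cube. Their supports $Q_z$ in the cube are boxes with bounded overlap, whose sides are comparable to, and at most, $2^{-k/s_j}$.

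Rescaling Lemma~\ref{lem:whitney} to $Q_z$ gives a polynomial $P_z$ of degree less than $r$ with
\[
\|f-P_z\|_{L^p(Q_z)}^p\lesssim V_k\int_{|h_j|\le2^{-k/s_j}}\int_{Q_z}|\Delta_h^rf|^p\,dx\,dh .
\]
The domain of $h$ has volume $2^d/V_k$. Summing over $z$, we obtain
\begin{equation}\label{eq:local}
\big\|\big(\|f-P_z\|_{L^p(Q_z)}\big)_z\big\|_{\ell^p}\lesssim w_k ,
\end{equation}
and the same holds for $p=\infty$ by taking suprema. In particular, $F_k=\sum_z\phi_zP_z$ converges to $f$ in $L^p$. Add a level $-1$ with a single node, for which $\phi=1$ and $P=0$, and put $w_{-1}=\|f\|_{L^p}$. Then $f=\sum_{k\ge0}(F_k-F_{k-1})$ in $L^p$, and
\begin{equation}\label{eq:atoms}
F_k-F_{k-1}=\sum_{z,z'}\phi_z\phi_{z'}(P_z-P_{z'}),
\end{equation}
where $z$ runs over level $k$ and $z'$ over level $k-1$.

Call the terms with $\phi_z\phi_{z'}\not\equiv0$ the \emph{atoms} of level $k$. Each node occurs in a bounded number of them, so there are $O(V_k)$ atoms and their supports have bounded overlap. An atom $g$ is supported on the box $Q=Q_z\cap Q_{z'}$, whose sides are $\delta_{kj}$ or $2\delta_{kj}$ because the grids are nested. Let $c_g=\sup_Q|P_z-P_{z'}|$, so that $|g|\le c_g$. All quasi-norms on the polynomials of degree less than $r$ are equivalent, so rescaling gives $c_g\lesssim V_k^{1/p}\|P_z-P_{z'}\|_{L^p(Q)}$. Writing $P_z-P_{z'}=(P_z-f)+(f-P_{z'})$ and using \eqref{eq:local}, we find that the atoms of level $k$ satisfy
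\begin{equation}\label{eq:coef}
\|(c_g)\|_{\ell^p}\lesssim\eta_kV_k^{1/p-\tilde s},\qquad \eta_k=2^k(w_k+w_{k-1}),\qquad
\|\eta\|_{\ell^\infty}\le\|\eta\|_{\ell^q}\lesssim1 .
\end{equation}

\emph{Part (i).} Lowering $p$ does not increase the Besov norm, so we may assume $p\le u$. Put $\mu=1/p-1/u<\tilde s$ and choose $\nu>0$ with $(1+\nu)\mu<\tilde s$. If $V_k\le N$, keep all atoms of level $k$. Otherwise keep the $m_k=\lfloor N(N/V_k)^\nu\rfloor$ atoms with the largest $c_g$. This keeps $O(N)$ atoms in total, all at levels with $V_k\le N^{1+1/\nu}$. Let $F$ be their sum.

At a level with $V_k>N$, each discarded $c_g$ is at most $(m_k+1)^{-1/p}\|(c_g)\|_{\ell^p}$. The discarded values therefore have $\ell^u$ norm at most $(m_k+1)^{-\mu}\|(c_g)\|_{\ell^p}$. By bounded overlap and \eqref{eq:coef}, the sum of the discarded atoms has $L^u$ norm
\[
\lesssim V_k^{-1/u}(m_k+1)^{-\mu}V_k^{1/p-\tilde s}
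\le N^{-\tilde s}(N/V_k)^{\tilde s-(1+\nu)\mu}.
\]
Summing this geometric series gives $\|f-F\|_{L^u}\lesssim N^{-\tilde s}$.

The polynomial in a kept atom is bounded by $N^{O(1)}$ on a box with sides at least $N^{-O(1)}$. Its monomial coefficients are therefore $N^{O(1)}$. Since $x_j=\Lambda(x_j-1)$ on the cube and $1=\Lambda(0)$, expanding into monomials shows that $F$ is a hat sum of size $N$.

\emph{Part (ii).} Put $\gamma=\gamma(s)>0$ and $\delta_k=2^{-k/\underline s}\asymp\min_j\delta_{kj}$, so that $V_k^{1/p-\tilde s}=\delta_k^\gamma$. An atom is continuous and piecewise polynomial. Its gradient is $O(c_g/\delta_k)$, again by equivalence of norms. By \eqref{eq:coef} and bounded overlap, $F_k-F_{k-1}$ has supremum $O(\eta_k\delta_k^\gamma)$ and Lipschitz constant $O(\eta_k\delta_k^{\gamma-1})$. The expansion thus converges uniformly to a continuous version of $f$, and
\[
|f(x)-f(y)|\lesssim\sum_{\delta_k\le t}\eta_k\delta_k^\gamma+t\sum_{\delta_k>t}\eta_k\delta_k^{\gamma-1}.
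\]
The first term is $O(t^\gamma)$. If $\gamma\ne1$, the second is $O(t^{\gamma\wedge1})$. If $\gamma=1$, it is $t$ times a sum of $O(\log(e/t))$ entries of $\eta$, and H\"older's inequality gives the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:net}}\label{pf:net}

Fix an integer $K\ge2$ and let $G(t)=t(1-t)$. Let $\tau$ and $I$ be the piecewise linear functions on $[0,1]$ with knots $j/K$ and values $\tau(j/K)=j\bmod2$ and $I(j/K)=G(j/K)$. On $[j/K,(j+1)/K]$,
\[
G(t)-I(t)=\Big(t-\frac jK\Big)\Big(\frac{j+1}K-t\Big)=K^{-2}G(\tau(t)).
\]
Iterating this identity yields
\[
0\le t-\sum_{i=0}^{l-1}K^{-2i}I(\tau^{\circ i}(t))-t^2\le K^{-2l}/4 .
\]
Both $\tau$ and $I$ are linear combinations of the $K$ neurons $\zeta(t-j/K)$, $0\le j<K$. One more neuron carries the running approximation of $t^2$, which is nonnegative. So a network of depth $l$, width $K+1$ and parameters $O(K)$ computes $t^2$ within $K^{-2l}/4$.

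Apply this to the three squares in $xy=2((x+y)/2)^2-x^2/2-y^2/2$, and truncate the result to $[0,1]$ by $t\mapsto\zeta(t)-\zeta(t-1)$. This multiplies two numbers in $[0,1]$ within $K^{-2l}$, using $l+1$ layers.

Each product in a hat sum is now computed as follows. The first layer evaluates its $m$ factors by $\Lambda(t)=\zeta(t+1)-2\zeta(t)+\zeta(t-1)$. The factors are multiplied in turn, while the unused ones are carried forward. This takes bounded width and depth at most $m(l+1)$, and the error is at most $mK^{-2l}$. Run the $O(N)$ products in parallel and add them with the coefficients $c_i$. Only the first and last affine maps have unbounded parameters, so the network is regular.

The total error is at most $N^{C'}K^{-2l}$, where $C'$ does not depend on $K$. Take $l=\lceil(a+C')\log N/\log K\rceil$. If the constant $K$ is large enough, then $m(l+1)\le\kappa\log N$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{pf:approx}

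We first find a regular network $F$ of depth at most $(\kappa/2)\log N$ with the required error.

\emph{Under (A1) or (A5).} For (A1), combine Lemma~\ref{lem:besov}(i) for $u=2$ with Lemma~\ref{lem:net} and (A2). For (A5), approximate $f_2$ by a hat sum, precompose with $Ax+b$, and apply Lemma~\ref{lem:net}. If $\tilde s^{(2)}>1/p$, use $u=\infty$. Otherwise $A$ has full row rank, so $AX+b$ has a bounded density for $X\sim P_X$, and $u=2$ suffices.

\emph{Under (A4).} By the same two lemmas, each coordinate of $f_h$ is approximated within $O(N^{-\tilde s^{(h)}})$ by a regular network of depth at most $\kappa\log N/(3H)$. The error is in $L^2$ for $h=1$ and uniform for $h\ge2$. For $h<H$, truncate the outputs to $[0,1]$, which does not increase the error, and equalize their depths with identity neurons. Call the resulting map $\hat f_h$. Consecutive blocks communicate through a bounded number of neurons, so $F=\hat f_H\circ\dots\circ\hat f_1$ is regular.

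Let $e_h$ be the $L^2(P_X)$ norm of $x\mapsto\|f_h\circ\dots\circ f_1(x)-\hat f_h\circ\dots\circ\hat f_1(x)\|_\infty$, and write $\omega_h=\omega_{s^{(h)}}$. For $h\ge2$ and $0<t\le1$, cutting a segment into pieces of length at most $t$ and applying Lemma~\ref{lem:besov}(ii) gives $\|f_h(x)-f_h(y)\|_\infty\lesssim\omega_h(t)(1+\|x-y\|_\infty/t)$. Hence
\[
e_1\lesssim N^{-\tilde s^{(1)}},\qquad e_h\lesssim N^{-\tilde s^{(h)}}+\omega_h(t)(1+e_{h-1}/t).
\]
By induction, $e_h\lesssim t_h$, where $t_1=N^{-\tilde s^{(1)}}$ and $t_h=N^{-\tilde s^{(h)}}\vee\omega_h(t_{h-1})$. Since $\log(e/t_h)\lesssim\log N$, unrolling the recursion gives
\[
e_H\lesssim\max_hN^{-\alpha_h}(\log N)^{\beta_h}\lesssim N^{-\alpha}(\log N)^\beta .
\]

\emph{Bounded parameters.} Let $R_l$ be the maximum of $1$ and the absolute values of the parameters in the $l$th affine map of the network $F+1$. Regularity and the bound on the depth give $R=\prod_lR_l=N^{O(1)}$. Divide $W^{(l)}$ by $R_l$ and $b^{(l)}$ by $R_1\cdots R_l$. All parameters now lie in $[-1,1]$, and by homogeneity of $\zeta$ one further activation produces $\zeta(F+1)/R$.

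A nonnegative neuron can be multiplied by any number in $[0,N]$ in two layers: copy it $N$ times, and add the copies with a common weight in $[0,1]$. A bounded number of these steps recovers $\zeta(F+1)$. Carry this value to depth $L$ and subtract $1$ at the output. The resulting network has width $O(N)$ and $O(N\log N)$ nonzero parameters, and its clipped output is $f^*=\clip\circ F$. Clipping does not increase the error, because $f_0\in\UB$. \qed

\subsection{Proof of Theorems~\ref{thm:aniso} and~\ref{thm:comp}}\label{pf:main}

We verify the conditions of Lemma~\ref{lem:post} with $\epsilon_n$ as in \eqref{eq:rate}, so that $v_n\gtrsim N_n\log^3n$. Decreasing $M_n$ strengthens the conclusion, so assume $M_n\le\log n$. For all four priors, put
\[
a_n=n^{-2L},\qquad J=\lceil M_nv_n/\log^2n\rceil .
\]
Then $\log(1/a_n)\asymp\log^2n$, $J/(N_n\log n)\to\infty$ and $\log J\asymp\log n$. Both $J+d$ and $M_nv_n$ are at most $n^{1-c}$. In particular, $T\le n^2$ whenever $D\le J$.

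\emph{Perturbation.} Let $D\le J$, and let $\theta,\theta'\in[-n,n]^T$ satisfy $\|\theta-\theta'\|_\infty\le a_n$. Each neuron has at most $D+d$ incoming parameters. Put $R=n(D+d)\le n^{2-c}$. By induction on $l$, the outputs of the $l$th affine maps of the two networks are bounded by $R^l$ and differ by at most $la_nR^l$. Since $L\to\infty$,
\begin{equation}\label{eq:perturb}
\|f_\theta-f_{\theta'}\|_\infty\le(L+1)n^{2-cL}\le1/n .
\end{equation}
The same bound holds after clipping.

\emph{Condition (a).} Where the prior does not fix $D$ or $S$, set $D=N_n$ or $S=\lceil N_n\log n\rceil$, respectively. An adaptive prior selects the relevant values with probability at least $e^{-CN_n\log^3n}\ge e^{-Cv_n}$, so we may condition on them. Choose $\kappa>0$ with $L\ge\kappa\log n$, and apply Lemma~\ref{lem:approx} with $N=\lceil c_0N_n\rceil$ for a small constant $c_0$. After adding idle neurons, we obtain $f_n^*=\clip\circ f_{\theta^*}\in\Phi(L,D,S,1)$ with error $O(\epsilon_n)$.

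Fix a set $\Gamma$ of exactly $S$ coordinates that contains the support of $\theta^*$. By \eqref{eq:slab}, a draw from $\pi_n$ falls within $a_n$ of $\theta_j^*$ with probability at least $a_ne^{-C\log^2n}\ge e^{-C'\log^2n}$. The spike-and-slab prior chooses $\Gamma$ with probability at least $T^{-S}$. The shrinkage prior puts all coordinates outside $\Gamma$ in $[-a_n,a_n]$ with probability at least $1-Te^{-c\log^2n}\ge1/2$. In both cases
\[
\Pi(\|\theta-\theta^*\|_\infty\le a_n)\ge e^{-CS\log^2n}\ge e^{-C'v_n},
\]
and \eqref{eq:perturb} gives (a).

\emph{Condition (b).} Call $\theta$ \emph{good} if $D\le J$, $\|\theta\|_\infty\le n$, and at most $J$ coordinates exceed $a_n$ in absolute value. There are three ways to fail.
\begin{itemize}[leftmargin=1.8em,itemsep=0pt]
\item The events $D>J$ and, for spike-and-slab priors, $S>J$ are impossible if the prior is not adaptive. Otherwise their probability is at most $C\sum_{j>J}e^{-cj\log^2J}\le e^{-c'J\log^2n}$.
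\item Given $D\le J$, some coordinate exceeds $n$ in absolute value with probability at most $Te^{-cn}$, by \eqref{eq:slab}.
\item Given $D\le J$, a shrinkage prior puts more than $J$ coordinates outside $[-a_n,a_n]$ with probability at most $(Te^{-c\log^2n})^J$, by \eqref{eq:spike} and a union bound.
\end{itemize}
So $\theta$ is good except with probability at most $e^{-cM_nv_n}$.

For good $\theta$, replace the coordinates in $[-a_n,a_n]$ by zero, and round the others toward zero to multiples of $a_n$. Let $\mathcal G_n$ be the set of clipped networks obtained in this way. By \eqref{eq:perturb}, rounding moves the network by at most $1/n$. A rounded vector is determined by its width and a list of $J$ position--value pairs. Hence
\[
\log|\mathcal G_n|\le\log J+J\log(3n^3/a_n)\lesssim J\log^2n\lesssim M_nv_n .
\]
This proves (b), and both theorems follow. \qed

\subsection{Verification of Remark~\ref{rmk:critical}}\label{pf:counter}

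This example is not used in the proofs above. It is an application of Assouad's hypercube method. Let all dimensions equal $1$, let $P_X$ be uniform, and take $\sigma_0=1$, $p=q=\infty$, $H=6$, $s^{(1)}=1/2$ and $s^{(2)}=\dots=s^{(6)}=1$. Then $\tilde s^*=1/2$, and the rate stated in \cite{LLPJ} is $n^{-1/4}(\log n)^{3/2}$.

Let $f_2=\dots=f_6=\psi$, where $\psi(t)=\frac13t\log(e/t)$ and $\psi(0)=0$. We have $0\le\psi\le1/3$, and $\psi''(t)=-1/(3t)$ gives $|\Delta_h^2\psi|\le\frac23|h|\log2$. Thus $\psi\in U(\B^1_{\infty,\infty})$. Moreover $\psi^{\circ5}(t)\asymp t\log^5(e/t)$.

For each $j\ge1$, cut $[2^{-j},2^{1-j}]$ into cells of length $\delta_j=2^{-2^j}$, and attach an independent fair bit to each cell. On a cell, let $f_1$ be zero if the bit is $0$, and the symmetric tent of height $\sqrt{\delta_j}/4$ if it is $1$. Set $f_1(0)=0$. Then $0\le f_1\le1/4$ and $|f_1(x)-f_1(y)|\le(|x-y|/8)^{1/2}$. So $f_0=\psi^{\circ5}\circ f_1$ satisfies (A4) for every choice of bits.

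Flipping a bit of generation $j$ changes $f_0$ only on its cell, by a function with squared $L^2$ norm $u_j\asymp\delta_j^2\log^{10}(1/\delta_j)$. Take $n_j=\lceil1/u_j\rceil$, so that $\log n_j\asymp2^j$. Draw $f$ from the posterior at sample size $n_j$, under any prior. Guess each bit of generation $j$ by choosing the candidate closer to $f$ in $L^2$ on its cell.

Two data laws that differ in one such bit have Kullback--Leibler divergence $n_ju_j/2\le1$. By Pinsker's inequality, each guess is wrong with probability at least $(1-2^{-1/2})/2>1/8$. Hence, with probability at least $1/16$ over the bits, the data and $f$, at least a fraction $1/16$ of the guesses are wrong. Each wrong guess contributes at least $u_j/4$ to the squared error, so on this event
\[
\|f-f_0\|_{L^2}^2\gtrsim2^{-j}\delta_j^{-1}u_j\asymp n_j^{-1/2}(\log n_j)^4 .
\]
Suppose that the posterior contracted at the rate $n^{-1/4}(\log n)^{3/2}$ for every choice of bits. Taking $M_n=(\log n)^{1/4}$ and using dominated convergence, the probability of this event would tend to zero. Contraction at that rate therefore fails for some fixed $f_0$ satisfying (A4). \qed

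\end{document}
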